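\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsfonts,bm,enumerate,fullpage,hyperref}

\newcommand\G{\bm G}
\newcommand\SIGMA{\bm\sigma}
\newcommand\minf{m_{\mathrm{inf}}}
\newcommand\malg{m_{\mathrm{alg}}}
\newcommand\Llow{L_{\mathrm{low}}}
\newcommand\Lhigh{L_{\mathrm{high}}}
\newcommand\cC{\mathcal C}
\newcommand\cT{\mathcal T}
\newcommand\cX{\mathcal X}
\newcommand\eps{\varepsilon}
\newcommand\eul{\mathrm e}
\newcommand\Erw{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\Po{\mathrm{Po}}
\newcommand\Bin{\mathrm{Bin}}
\newcommand\ind[1]{\bm 1\{#1\}}
\newcommand\bc[1]{\left(#1\right)}
\newcommand\brk[1]{\left[#1\right]}
\newcommand\scal[2]{\langle #1,#2\rangle}
\newcommand\whp{w.h.p.}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

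\begin{document}

\title[Group testing in bounded depth and bounded memory]{Sharp thresholds for decoding the random group testing design\\ in bounded depth and in bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the standard random design for group testing, each of $n$ individuals joins $\Theta(\log n)$ out of $m=\Theta(k\log n)$ tests at random, and the aim is to identify the $k\sim n^\theta$ infected individuals from the results. For $\theta<1/2$ the simple algorithm {\tt DD} needs a number $\malg$ of tests that exceeds the information-theoretic threshold by a constant factor. No efficient algorithm is known to do better on this design. We prove, without any complexity assumption, that $\malg$ is the sharp threshold in two general models of computation. With fewer than $(1-\eps)\malg$ tests, Boolean circuits of depth $t$ require size $\exp(n^{\Omega(1/t)})$, even if they are built for the given design with unlimited preprocessing. In the same regime, for algorithms that read the design as a stream of individuals in a fixed order, the product of the number of passes and the memory, counting the $m$ test results, must be at least the number of individuals without a negative test, up to logarithmic factors. Both bounds extend to finding a small fraction of the infected individuals. The circuit bound follows from a structural theorem: in this regime the law of the test results is dominated, up to a controlled factor, by a distribution with a high degree of exact independence.
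\end{abstract}

\maketitle

\section{Introduction}\label{Sec_intro}

\subsection{Background and motivation}
Group testing, introduced by Dorfman~\cite{Dorfman}, is the task of finding the $k$ infected members of a population of size $n$ by testing pools. A test is positive iff its pool contains an infected individual, and all $m$ pools are chosen in advance. In the standard random design $\G=\G(n,m,\Delta)$, each individual independently draws $\Delta$ tests uniformly with replacement~\cite{JAS}. Let $\SIGMA$ be a uniformly random set of $k\sim n^\theta$ infected individuals, where $0<\theta<1$ is fixed, and let $\hat\SIGMA\in\{0,1\}^m$ be the vector of test results.

Two quantities govern the problem of inferring $\SIGMA$ from $\G$ and $\hat\SIGMA$:
\begin{align*}
\minf&=\frac{k\log(n/k)}{\min\{1,\frac{1-\theta}\theta\log2\}\log2},&
\malg&=\frac{k\log(n/k)}{\min\{1,\frac{1-\theta}\theta\}\log^22}.
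\end{align*}
Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL} proved that $\minf$ is the information-theoretic threshold. Above it, for a suitable $\Delta$, one can find $\SIGMA$ by solving a minimum vertex cover problem in a hypergraph. Johnson, Aldridge and Scarlett~\cite{JAS} had shown that above $\malg$ the elementary algorithm {\tt DD} from~\cite{ABJ} suffices. This algorithm discards everyone who occurs in a negative test, and then reports those who are the only remaining member of some test.

For $\theta\geq1/2$ the two quantities agree. For $\theta<1/2$ they differ by a factor of up to $1/\log2\approx1.44$. The authors of~\cite{CGHL} asked how many tests efficient algorithms need on this design, and showed that the greedy vertex cover algorithm {\tt SCOMP} stops working at $\malg$ as well. Is $\malg$ a feature of these two algorithms, or a computational barrier in the design itself?

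A lower bound against all polynomial time algorithms would separate P from NP. We therefore turn to two general models for which unconditional lower bounds are within reach: circuits of bounded depth, which model fast parallel computation, and multi-pass streaming algorithms, which model sequential computation with limited memory. Our main result is that in both models the threshold is exactly $\malg$.

The circuit bound has a feature that matters for group testing in particular. A laboratory fixes its design once and uses it many times, so it could invest an enormous effort in constructing a decoder for that one design. Our bound allows unlimited preprocessing of this kind. It cannot be obtained from a plain union bound over decoders, because there are far more circuits of polynomial size than there are designs. Instead we isolate a single property of $\G$ that defeats all shallow circuits at once.

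The rest of this section states the results and compares them with earlier work. Section~\ref{Sec_start} collects the tools, and Sections~\ref{Sec_dom}--\ref{Sec_stream} contain the main proofs. Some routine arguments are deferred to the appendix.

\subsection{The algorithmic threshold}
In all statements about $\G$ we assume that
\begin{align}\label{eqStanding}
k&\sim n^\theta,& m&=\Theta(k\log n),&\Delta&=\Theta(\log n).
\end{align}
For $m$ of this order, no other order of $\Delta$ permits recovery at all~\cite[Section~2]{CGHL}.

A {\em circuit} consists of {\sc and} and {\sc or} gates of unbounded fan-in, and negations. A decoding circuit $\cC$ has $m$ inputs and $n$ outputs, and we read $\cC(\hat\SIGMA)$ as a set of individuals. Its {\em size} is $n$ plus the number of {\sc and}/{\sc or} gates. Its {\em depth} $t\geq1$ bounds the number of such gates on any path. The circuit may be an arbitrary function of $\G$.

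A {\em streaming algorithm} has free access to $\hat\SIGMA$ and to random bits. In each {\em pass} it visits the individuals $1,\ldots,n$ in this order and is shown the $\Delta$ tests of each. Between two visits it retains a {\em memory} of $M$ bits, and it computes its output from the final memory state. It has no other information about $\G$. There is no limit on its running time or on the workspace it uses within a single step.

\begin{theorem}\label{Thm_main}
Let $0<\theta<1$ and $\eps>0$, and assume \eqref{eqStanding}.
\begin{enumerate}[(i)]
\item If $m>(1+\eps)\malg$ and $\Delta=\lceil\frac mk\log2\rceil$, then \whp\ $\SIGMA$ is recovered by a circuit of depth three and polynomial size, and by a streaming algorithm with one pass and $O(m\log n)$ bits of memory.
\item If $m<(1-\eps)\malg$, then there is $\delta>0$ such that the following hold.
\begin{enumerate}[(a)]
\item W.h.p.\ $\G$ is such that every circuit of any depth $t$ and of size at most $\exp(n^{\delta/t})$ outputs $\SIGMA$ with probability $o(1)$.
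\item Every streaming algorithm with at most $n^\delta$ passes and at most $kn^\delta$ bits of memory outputs $\SIGMA$ with probability $o(1)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

In particular, the depth that circuits of polynomial size require jumps at $\malg$ from at most three to $\Omega(\log n/\log\log n)$. Part (i) is the analysis of {\tt DD} from~\cite{JAS}, and for $\theta\geq1/2$ part (ii) is the information-theoretic bound from~\cite{CGHL}. The new statement is (ii) for $\theta<1/2$. It covers the whole range between $\minf$ and $\malg$, where the test results do determine $\SIGMA$.

\subsection{Below the threshold}
The lower bounds concern a much weaker goal than exact recovery. Let $V^+$ be the set of individuals who occur in positive tests only. This is the output of the algorithm {\tt COMP}~\cite{COMP}, and it contains $\SIGMA$. Put
\begin{align*}
q&=1-\exp(-k\Delta/m),&N&=nq^\Delta.
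\end{align*}
Thus $q$ is the typical fraction of positive tests. We work under the hypothesis that
\begin{align}\label{eqHard}
N\geq kn^{\gamma}\qquad\mbox{for a fixed $\gamma>0$,}
\end{align}
in which case $|V^+|\sim N$ \whp\ The familiar inequality $\log(q)\log(1-q)\leq\log^22$ gives $N\geq n\exp(-m\log^2(2)/k)$. Therefore, whatever the choice of $\Delta$,
\begin{align}\label{eqImplies}
m<(1-\eps)\frac{k\log(n/k)}{\log^22}\qquad\mbox{implies \eqref{eqHard} with }\gamma=\eps(1-\theta)/2.
\end{align}

Call a set $\tau$ of individuals a {\em shortlist} if
\begin{align*}
|\tau|\leq N/\log^2n\qquad\mbox{and}\qquad|\tau\cap\SIGMA|\geq k/\log n.
\end{align*}
A random subset of $V^+$ of size $N/\log^2n$ already contains about $k/\log^2n$ infected individuals. So a shortlist only needs to beat random guessing within $V^+$ by a factor of $\log n$. Under \eqref{eqHard} the set $\SIGMA$ is a shortlist, and so is any set of size $O(k)$ that contains $\Omega(k)$ infected individuals.

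\begin{theorem}\label{Thm_circuit}
There is an absolute constant $C_0$ with the following property. Assume \eqref{eqStanding} and \eqref{eqHard}. Then there is $\delta>0$ such that \whp, simultaneously for all circuits $\cC$ whose size $s$ and depth $t$ satisfy $\lambda=(\log s)^{C_0t}\leq n^\delta$,
$$\pr\brk{\cC(\hat\SIGMA)\mbox{ is a shortlist}\mid\G}\leq\exp(-k/\lambda).$$
\end{theorem}

This probability is small enough to accommodate many gates of unrestricted power, such as majority gates, parity gates or oracles for NP-hard problems.

\begin{corollary}\label{Cor_oracle}
In the setting of Theorem~\ref{Thm_circuit}, the probability of producing a shortlist remains $o(1)$ if $\cC$ may also use up to $k/\lambda$ gates of unbounded fan-in that compute arbitrary Boolean functions.
\end{corollary}

For polynomial size and constant depth this allows $k/\log^{O(1)}n$ arbitrary gates. That is optimal up to logarithmic factors, because $O(k\log n)$ such gates can spell out $\SIGMA$ whenever the test results determine it. For streaming algorithms, too, the bound is tight up to logarithmic factors.

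\begin{theorem}\label{Thm_stream}
Assume \eqref{eqStanding} and \eqref{eqHard}. A streaming algorithm with $P$ passes and $M$ bits of memory such that $P(M+m)=o(N/\log^3n)$ outputs a shortlist with probability $o(1)$.
\end{theorem}

Conversely, one pass and $O(N\log^2n)$ bits suffice to store $V^+$ along with the tests of its members. For $m>(1+\eps)\minf$ and $\Delta=\lceil\frac mk\log2\rceil$ these data determine $\SIGMA$ \whp~\cite{CGHL}. Hence, for this $\Delta$ and $(1+\eps)\minf<m<(1-\eps)\malg$, the memory needed with $n^{o(1)}$ passes is $N^{1+o(1)}$.

One might suspect that shallow circuits are simply too weak to decode near the information-theoretic limit. At least for approximate recovery this is not so.

\begin{proposition}\label{Prop_blocks}
For any $0<\theta<1$ and $\eps>0$ and for large $n$, there are a design with at most $(1+\eps)k\log(n/k)/\log2$ tests and a circuit of depth two and polynomial size that misclassifies at most $\eps k$ individuals in expectation.
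\end{proposition}

This follows easily from the classical theory for bounded $k$. By Theorem~\ref{Thm_circuit} and \eqref{eqImplies}, the same task on $\G$ requires about $1/\log2$ times as many tests. So the obstruction comes from the random design.

\subsection{Bounded independence}
Let $\rho$ be the distribution on $\{0,1\}^m$ whose coordinates are independent and equal to one with probability $q$. A distribution is {\em $D$-wise independent with bias $q$} if its marginal on any $D$ coordinates is that of $\rho$. Let
$$\pi_{\G}(y)=\pr\brk{\hat\SIGMA=y\mid\G}$$
be the law of the test results for a fixed design. This law is far from $\rho$. For instance, if $m>(1+\eps)\minf$ and $\Delta=\lceil\frac mk\log2\rceil$, then its support has $\rho$-measure $\exp(-\Omega(m))$. Nevertheless, it is dominated by a highly independent distribution.

\begin{theorem}\label{Thm_dom}
Assume \eqref{eqStanding} and \eqref{eqHard}. There is $\delta>0$, depending only on $\theta$, $\gamma$ and the constants in \eqref{eqStanding}, such that for large $n$ the following holds with probability at least $1-3n^{-2}$. For every even $2\leq p\leq n^\delta$ there is a $\lfloor\delta k/p\rfloor$-wise independent distribution $\mu$ with bias $q$ such that
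$$\pi_{\G}(y)\leq\exp(3k/p^2)\,\mu(y)\qquad\mbox{for all }y\in\{0,1\}^m.$$
\end{theorem}

What matters is that the degree of independence decays like $1/p$, while the exponent of the loss decays like $1/p^2$. A $D$-wise independent distribution fools circuits with error $\exp(-D/(\log s)^{O(t)})$. Hence, for a large enough $p$ this error stays small after multiplication by $\exp(3k/p^2)$.

\subsection{Discussion and related work}\label{Sec_related}
The monograph~\cite{AJS} surveys group testing, including its computational aspects. If one is free to change the design, then $(1+\eps)\minf$ tests suffice in polynomial time. This was shown in~\cite{SPIV} by means of spatial coupling, together with a matching converse for all designs. The complexity of the plain random design remained open.

The closest earlier work is that of Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik~\cite{CGHWZ}. They determined the threshold of low-degree polynomials for an associated detection problem. This gives evidence that recovery is hard in part of the range between $\minf$ and $\malg$ when $\theta$ is small. Their threshold lies strictly below $\malg$, so it does not locate the threshold for recovery. For the Bernoulli design, local search and Markov chains were studied in~\cite{IZ,LZ}. To our knowledge, neither a super-polynomial circuit lower bound nor a streaming lower bound was known for random designs above $\minf$.

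Theorem~\ref{Thm_circuit} covers $o(\log n/\log\log n)$ rounds of any procedure in which tests compute disjunctions over their members and individuals apply arbitrary rules to the bits held by their own tests. The rules of {\tt COMP} and {\tt DD} are of this kind, and so is the thresholding of unexplained tests in~\cite{SPIV}. Theorem~\ref{Thm_stream} covers any algorithm that keeps a few numbers per test and makes up to $n^\delta$ sweeps through the population. For example, {\tt SCOMP} with ties broken by index takes $\Delta+O(1)$ passes and $O(m\log n)$ bits. Neither theorem covers all polynomial time algorithms, and the streaming bound does not allow preprocessing of $\G$.

Circuit lower bounds for random structures and inference problems appear in the work of Rossman~\cite{Rossman}, of Moitra, Mossel and Sandon~\cite{MMS} and of Gamarnik, Mossel and Zadik~\cite{GMZ}. The last of these shows that, in models with a sharp all-or-nothing transition, shallow circuits cannot succeed all the way to the information-theoretic threshold. These proofs use independent noise in the input. Here there is none, since for a fixed design the input is a deterministic function of the solution. Rigorous consequences of low-degree bounds for some other classes of algorithms were obtained in~\cite{HKKLMT}. Streaming lower bounds are known for worst-case instances of set cover~\cite{Assadi,AS} and for several planted detection problems~\cite{GHPS}.

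Our proofs borrow several ideas. The restriction of a moment calculation to small overlaps comes from~\cite{FP,CGHWZ}, and the separate treatment of small and large overlaps is also central to~\cite{CGHL}. A second moment is not enough here, because it would lose a factor $\exp(\Theta(D))$ against $D$-wise independence. We therefore bound moments of order up to $n^\delta$, after truncating the Hoeffding decomposition~\cite{Hoeffding} with respect to the design. The duality between bounded independence and polynomials is as in Bazzi~\cite{Bazzi}. That bounded independence fools shallow circuits is Braverman's theorem~\cite{Braverman}. We need the optimal error bound of Harsha and Srinivasan~\cite{HS}, which builds on Tal~\cite{Tal}. The proof of Theorem~\ref{Thm_stream} uses the density-restoring partition of G\"o\"os, Pitassi and Watson~\cite{GPW}, applied directly to the players' inputs as in Yang and Zhang~\cite{YZ}.

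\subsection{Notation}
Let $V=[n]$. The {\em column} of $x\in V$ is the sequence $g_x\in[m]^\Delta$ of its tests. The columns are independent and uniform. We write $\partial x$ for the set of entries of $g_x$, and put $\partial S=\bigcup_{x\in S}\partial x$ and $g_S=(g_x)_{x\in S}$. In unions and inclusions a column stands for the set of its entries. Vectors $y\in\{0,1\}^m$ are identified with subsets of $[m]$, so that $\hat\SIGMA=\partial\SIGMA$. Norms $\|\cdot\|_p$ and inner products of functions on $\{0,1\}^m$ refer to $\rho$. By \eqref{eqStanding}, $q$ is bounded away from $0$ and $1$. Logarithms are natural unless a base is given, \whp\ means with probability $1-o(1)$, and $n$ is always assumed to be large.

\section{Getting started}\label{Sec_start}

Both lower bounds start from an estimate of how much more likely an outcome $y$ becomes once the columns of a few infected individuals are known. For columns $h_1,\ldots,h_k$ define
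$$F^y(h_1,\ldots,h_k)=\frac{\ind{h_1\cup\cdots\cup h_k=y}}{\rho(y)}.$$
For any symmetric function $F$ of $k$ columns, let $F_j(h_1,\ldots,h_j)$ be its mean over independent uniform columns $h_{j+1},\ldots,h_k$. In particular, $F_0^y=\pr[\hat\SIGMA=y]/\rho(y)$.

\begin{lemma}\label{Lemma_likelihood}
For all $y$, all $0\leq j\leq k/2$ and all columns $h_1,\ldots,h_j$,
$$F_j^y(h_1,\ldots,h_j)\leq n\exp(2j^2\Delta/k)\prod_{i=1}^jq^{-\Delta}\ind{h_i\subseteq y}.$$
\end{lemma}
\begin{proof}
Let $z=h_1\cup\cdots\cup h_j$. If $z\not\subseteq y$, then both sides vanish. Otherwise put $b=k\Delta$ and $b'=(k-j)\Delta$. The remaining columns throw $b'$ balls independently into the $m$ tests. If we throw $\Po(b)$ balls instead, then each test is hit independently with probability $q$. In that experiment the union of $z$ with the tests that are hit equals $y$ with probability $\rho(y)q^{-|z|}\leq\rho(y)q^{-j\Delta}$. Conditioning on the number of balls gives
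$$F_j^y(h_1,\ldots,h_j)\leq q^{-j\Delta}/\pr[\Po(b)=b'].$$
By Stirling's formula, $\pr[\Po(b)=b]\geq1/n$. Moreover,
\begin{equation*}
\frac{\pr[\Po(b)=b]}{\pr[\Po(b)=b']}=\prod_{i=b'+1}^b\frac bi\leq(1-j/k)^{-j\Delta}\leq\exp(2j^2\Delta/k).\qedhere
\end{equation*}
\end{proof}

The lemma shows where the threshold comes from. While $j/k$ is small, each individual that we guess to be infected multiplies the likelihood by at most about $q^{-\Delta}=n/N$. But the guess has prior probability only $k/n$. The product $k/N$ is polynomially small precisely when \eqref{eqHard} holds.

We need three further facts, whose proofs are in Appendix~\ref{App_prelim}. The first describes typical outcomes.

\begin{lemma}\label{Lemma_typical}
Assume \eqref{eqHard}. W.h.p.\ $|V^+|\sim N$, and $\hat\SIGMA$ takes a value $y$ such that
\begin{align}\label{eqTypical}
|y|&\leq(1+1/\Delta)qm,&\pr[\hat\SIGMA=y]&\geq\max\{\rho(y),2^{-m}\}/n.
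\end{align}
\end{lemma}

The second is a standard consequence of hypercontractivity.

\begin{lemma}\label{Lemma_hyper}
There is $K=O(1)$, $K>1$, such that every polynomial $f$ of degree at most $D$ on $\{0,1\}^m$ satisfies $\|f\|_{p/(p-1)}\leq K^{D/p}\|f\|_1$ for all $p\geq2$.
\end{lemma}

The third adapts the theorem of Harsha and Srinivasan to biased bits.

\begin{lemma}\label{Lemma_fool}
There is an absolute constant $C_1\geq1$ such that the following holds for every $q\in(0,1)$. Let $\mu$ be $D$-wise independent with bias $q$, where $D\leq m$. Let $s\geq n$ and $t\geq1$, and let $\cT$ be a circuit with one output, at most $s$ gates and depth at most $t+1$. Then
$$\mu(\cT=1)\leq\rho(\cT=1)+3\exp\bc{-D/(\log s)^{C_1t}}.$$
\end{lemma}

\section{Domination by bounded independence}\label{Sec_dom}

In this section we prove Theorem~\ref{Thm_dom}. We split the likelihood ratio $L(y)=\pi_{\G}(y)/\rho(y)$ according to the number of columns of $\G$ that interact. The part that involves few columns has a small $p$-norm. The remainder may be huge, but it is almost orthogonal to all polynomials of low degree.

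Let us recall the Hoeffding decomposition. For a symmetric function $F$ of $k$ columns put
$$F^{(j)}(h_1,\ldots,h_j)=\sum_{I\subseteq[j]}(-1)^{j-|I|}F_{|I|}(h_I).$$
The mean of $F^{(j)}$ over any one of its arguments is zero. Hence the random variables $F^{(|T|)}(g_T)$ for different $T\subseteq V$ are orthogonal. By inclusion/exclusion, $F(g_S)=\sum_{T\subseteq S}F^{(|T|)}(g_T)$ whenever $|S|=k$. Consequently $\Erw[F^2]=\sum_j\binom kj\Erw[(F^{(j)})^2]$, and
\begin{align}\label{eqHoeffding}
\binom nk^{-1}\sum_{|S|=k}F(g_S)=\sum_{|T|\leq k}w_{|T|}F^{(|T|)}(g_T),\qquad\mbox{where }w_j=\binom kj\Big/\binom nj\leq(k/n)^j.
\end{align}
Let $U_{\leq R}[F]$ and $U_{>R}[F]$ be the contributions of the sets with $|T|\leq R$ and $|T|>R$ to the right-hand side. Both are linear in $F$. By orthogonality,
\begin{align}\label{eqTail}
\Erw\brk{U_{>R}[F]^2}=\sum_{j>R}\binom njw_j^2\,\Erw[(F^{(j)})^2]=\sum_{j>R}w_j\binom kj\Erw[(F^{(j)})^2]\leq(k/n)^R\,\Erw[F^2].
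\end{align}

We now fix the parameters. By \eqref{eqStanding} we can choose constants $0<\kappa\leq\eta\leq1/2$ such that
\begin{align}\label{eqEta}
\exp(2\eta\Delta)&\leq n^{\gamma/8},&\exp(-2\eta^2q^2m)&\leq n^{-\kappa k}.
\end{align}
With $K$ from Lemma~\ref{Lemma_hyper}, choose a constant $\delta$ such that
\begin{align}\label{eqDelta}
0<\delta\leq\min\left\{\frac\gamma6,\ \frac\theta3,\ \frac{(1-\theta)\kappa}4,\ \frac1{2\log K}\right\}.
\end{align}
For an even $2\leq p\leq n^\delta$ let $R=\lfloor\kappa k/p\rfloor$ and $D=\lfloor\delta k/p\rfloor$. Both are $n^{\Omega(1)}$. For $F=F^y$ the left-hand side of \eqref{eqHoeffding} equals $L(y)$. Thus $L=\Llow+\Lhigh$, where
\begin{align*}
\Llow(y)&=U_{\leq R}[F^y],&\Lhigh(y)&=U_{>R}[F^y].
\end{align*}

\begin{proposition}\label{Prop_low}
With probability at least $1-2n^{-p}$ we have $\|\Llow\|_p\leq\exp(2k/p^2)$.
\end{proposition}
\begin{proof}
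Fix $y$, and put
\begin{align*}
W&=n^{\gamma/8}q^{-\Delta},&\xi_x&=\frac kn\bc{1+W\ind{\partial x\subseteq y}}\quad(x\in V).
\end{align*}
The $\xi_x$ are independent and identically distributed. By \eqref{eqHard} we have $\xi_x\leq2n^{\gamma/8}k/N\leq2n^{-7\gamma/8}$, and so $p\xi_x\leq1$.

For $j\leq R\leq\eta k$, Lemma~\ref{Lemma_likelihood} and \eqref{eqEta} give $0\leq F_j^y(h_1,\ldots,h_j)\leq n\prod_{i\leq j}W\ind{h_i\subseteq y}$. Summing this bound over the subsets of $T$ yields
\begin{align}\label{eqTerm}
\left|w_{|T|}(F^y)^{(|T|)}(g_T)\right|\leq n\prod_{x\in T}\xi_x\qquad\mbox{for }|T|\leq R.
\end{align}
Expand $\Llow(y)^p$ as a sum over tuples $(T_1,\ldots,T_p)$. If some individual $x$ lies in exactly one of the $T_i$, then the corresponding term has mean zero, as we see by averaging over $g_x$ first. Each of the other tuples assigns to every $x\in V$ a set $\{i:x\in T_i\}\subseteq[p]$ whose size is not one, and is determined by this assignment. Hence \eqref{eqTerm} and $p\xi_x\leq1$ imply
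\begin{align}\label{eqMoment}
\Erw[\Llow(y)^p]\leq n^p\prod_{x\in V}\bc{1+\sum_{i=2}^p\binom pi\Erw[\xi_x^i]}\leq n^p\exp\bc{p^2n\,\Erw[\xi_1^2]}.
\end{align}

Call $y$ {\em light} if $|y|\leq(1+\eta)qm$. For light $y$ we have $\pr[\partial x\subseteq y]=(|y|/m)^\Delta\leq q^\Delta n^{\gamma/16}$ by \eqref{eqEta}. Therefore,
\begin{align}\label{eqLight}
n\,\Erw[\xi_1^2]\leq\frac{2k^2}n\bc{1+W^2q^\Delta n^{\gamma/16}}\leq\frac{4k^2}Nn^{5\gamma/16}\leq kn^{-\gamma/2}.
\end{align}
By Hoeffding's inequality and \eqref{eqEta}, the outcomes that are not light have $\rho$-measure at most $n^{-\kappa k}$. For these we use a crude bound. There are at most $n^R$ sets $T$ with $|T|\leq R$, and $\xi_x\leq1$. So \eqref{eqTerm} gives $\Llow(y)^p\leq n^{p+pR}\leq n^{p+\kappa k}$.

Since $p$ is even, averaging over $y$ and using \eqref{eqMoment} and \eqref{eqLight} gives
$$\Erw\|\Llow\|_p^p\leq2n^p\exp(p^2kn^{-\gamma/2}).$$
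By Markov's inequality, $\|\Llow\|_p\leq n^2\exp(pkn^{-\gamma/2})$ with probability at least $1-2n^{-p}$. Finally, \eqref{eqDelta} ensures that $p^3\leq n^{\gamma/2}$ and $n^2\leq\exp(k/p^2)$.
\end{proof}

\begin{proposition}\label{Prop_high}
With probability at least $1-n^{-D}$, all polynomials $f$ of degree at most $D$ satisfy $|\scal\Lhigh f|\leq n^{-D/2}\|f\|_2$.
\end{proposition}
\begin{proof}
The functions $\chi_A(y)=\prod_{a\in A}\bigl((y_a-q)/\sqrt{q(1-q)}\bigr)$ with $A\subseteq[m]$ and $|A|\leq D$ form an orthonormal basis of these polynomials. There are at most $m^D$ of them, and $\chi_A^2\leq(q(1-q))^{-D}$ pointwise. Let $H^A(h_1,\ldots,h_k)=\chi_A(h_1\cup\cdots\cup h_k)$. Then $H^A=\sum_y\rho(y)\chi_A(y)F^y$, so by linearity
$$\scal\Lhigh{\chi_A}=U_{>R}[H^A].$$
By \eqref{eqDelta} we have $(k/n)^R=n^{-(1-\theta+o(1))\kappa k/p}\leq n^{-3D}$. Hence \eqref{eqTail} yields
$$\Erw\sum_{|A|\leq D}\scal\Lhigh{\chi_A}^2\leq\bc{\frac m{q(1-q)}}^D(k/n)^R\leq n^{-2D}.$$
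By Markov's inequality the sum is at most $n^{-D}$ with probability at least $1-n^{-D}$. The assertion then follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_dom}]
With probability at least $1-3n^{-2}$ the conclusions of Propositions~\ref{Prop_low} and~\ref{Prop_high} hold for all even $p\leq n^\delta$. Fix such a design, fix $p$ and put $\Lambda=\exp(3k/p^2)$. Let $f$ be a polynomial of degree at most $D$ that is non-negative on $\{0,1\}^m$. By H\"older's inequality, Lemma~\ref{Lemma_hyper} and \eqref{eqDelta},
\begin{align*}
\Erw_{\pi_{\G}}[f]&=\scal\Llow f+\scal\Lhigh f\leq\|\Llow\|_p\|f\|_{p/(p-1)}+n^{-D/2}\|f\|_2\\
&\leq\bc{\exp(2k/p^2)K^{D/p}+(K/n)^{D/2}}\|f\|_1\leq\bc{\exp\bc{\frac{5k}{2p^2}}+1}\Erw_\rho[f]\leq\Lambda\,\Erw_\rho[f].
\end{align*}
Thus the linear functional $f\mapsto\Lambda\,\Erw_\rho[f]-\Erw_{\pi_{\G}}[f]$ on the polynomials of degree at most $D$ is non-negative whenever all the values $f(y)$ are. By Farkas' lemma there are numbers $\omega(y)\geq0$ such that this functional equals $f\mapsto\sum_y\omega(y)f(y)$.

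Put $\mu=(\pi_{\G}+\omega)/\Lambda$. Then $\mu\geq0$, and $\sum_y\mu(y)f(y)=\Erw_\rho[f]$ for all $f$ of degree at most $D$. So $\mu$ is a $D$-wise independent probability distribution with bias $q$, and $\pi_{\G}\leq\Lambda\mu$.
\end{proof}

\section{The circuit lower bound}\label{Sec_circuit}

Theorem~\ref{Thm_dom} and Lemma~\ref{Lemma_fool} show that an event recognised by a shallow circuit cannot be much more likely under $\pi_{\G}$ than under $\rho$. To prove Theorem~\ref{Thm_circuit} we turn a decoder into such an event. We infect $r$ further individuals ourselves, and check whether the decoder reports all of them. On genuine test results it cannot tell them from the other infected individuals. On independent random bits it cannot tell them from the other members of $V^+$.

Let $1\leq r\leq k/\log^2n$. Write $\pi'_{\G},q',\rho',N'$ for the quantities $\pi_{\G},q,\rho,N$ with $k-r$ infected individuals in place of $k$. Since $q'=q-O(\log^{-2}n)$, we have $N'\sim N$ uniformly in $r$. The notion of a shortlist still refers to $k$ and $N$.

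Let $x_1,\ldots,x_r\in V$ be independent and uniform, and put $J=\{x_1,\ldots,x_r\}$. Independently, let $Z$ contain each individual independently with probability $\varphi=r\log^2(n)/N\leq1/2$. For a decoding circuit $\cC$ define
$$\cT_{J,Z}(y)=\ind{J\subseteq\cC(y\cup\partial J)\mbox{ and }Z\cap\cC(y\cup\partial J)=\emptyset}.$$
The purpose of $Z$ is to penalise large outputs without having to count. If $\cC$ has size $s$ and depth $t$, then for fixed $\G,J,Z$ the function $\cT_{J,Z}$ is computed by a circuit with at most $s$ gates and depth at most $t+1$. In the next two lemmas the design is fixed and arbitrary, and $u$ is the probability that $\cC(\hat\SIGMA)$ is a shortlist.

\begin{lemma}\label{Lemma_planted}
We have $\Erw_{J,Z}[\pi'_{\G}(\cT_{J,Z}=1)]\geq u\,(4\eul^2\log n)^{-r}$.
\end{lemma}
\begin{proof}
Let $\SIGMA'$ be a uniformly random set of $k-r$ individuals, independent of $J$ and $Z$. Then $\partial\SIGMA'$ has law $\pi'_{\G}$. With probability at least $(1-k/n)^r\geq2^{-r}$ the $x_i$ are distinct and lie outside $\SIGMA'$. Given this event, $\SIGMA=\SIGMA'\cup J$ is a uniformly random $k$-set, $J$ is a uniformly random $r$-subset of $\SIGMA$, and $\partial\SIGMA'\cup\partial J=\hat\SIGMA$.

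Condition further on a value of $\SIGMA$ for which $\tau=\cC(\hat\SIGMA)$ is a shortlist. Then $J\subseteq\tau$ with probability at least $(1/\log n-r/k)^r\geq(2\log n)^{-r}$. Independently, $Z\cap\tau=\emptyset$ with probability at least $(1-\varphi)^{N/\log^2n}\geq\eul^{-2r}$.
\end{proof}

\begin{lemma}\label{Lemma_null}
We have $\Erw_{J,Z}[\rho'(\cT_{J,Z}=1)]\leq(\log n)^{-2r}$.
\end{lemma}
\begin{proof}
Fix $J$ and draw $y'$ from $\rho'$. For every $y$,
$$\pr[y'\cup\partial J=y]=\rho'(y)(q')^{-|\partial J|}\ind{\partial J\subseteq y}\leq\rho'(y)(n/N')^r.$$
For a fixed $y$ we have $\pr[J\subseteq\cC(y)]=(|\cC(y)|/n)^r$ and $\pr[Z\cap\cC(y)=\emptyset]\leq\exp(-\varphi|\cC(y)|)$. Because $z^r\eul^{-\varphi z}\leq(r/(\eul\varphi))^r$ for all $z\geq0$, it follows that
\begin{equation*}
\Erw_{J,Z}[\rho'(\cT_{J,Z}=1)]\leq\sum_y\rho'(y)\bc{\frac{|\cC(y)|}{N'}}^r\eul^{-\varphi|\cC(y)|}\leq\bc{\frac N{\eul N'\log^2n}}^r\leq(\log n)^{-2r}.\qedhere
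\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_circuit}]
Uniformly in $r\leq k/\log^2n$, the model with $k-r$ infected individuals satisfies \eqref{eqStanding}, and it satisfies \eqref{eqHard} with $\gamma/2$ in place of $\gamma$. By the union bound, \whp\ the conclusion of Theorem~\ref{Thm_dom} holds for all these models with a common $\delta\leq\theta/3$. Fix such a design. This event does not refer to any circuit.

Let $C_0=3(C_1+2)$. Given a circuit of size $s$ and depth $t$ with $\lambda\leq n^\delta$, put
\begin{align*}
\lambda_1&=(\log s)^{C_1t},&\lambda_2&=\lambda_1\log^2n,&p&=6\lceil\lambda_2\rceil,&r&=\left\lfloor\frac k{p\lambda_2}\right\rfloor,&D&=\left\lfloor\frac{\delta(k-r)}p\right\rfloor.
\end{align*}
Since $s\geq n$, we have $\lambda_2^3\leq\lambda\leq n^\delta$. Hence $p\leq n^\delta$ and $r\geq k/(2p\lambda_2)$. It follows that
\begin{align}\label{eqParameters}
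\max\{3k/p^2,\,k/\lambda\}&\leq r\leq k/\log^2n,&D/\lambda_1&\geq\frac\delta2r\log^2n\geq2r\log\log n.
\end{align}
By Theorem~\ref{Thm_dom} and \eqref{eqParameters} there is a $D$-wise independent $\mu$ with bias $q'$ such that $\pi'_{\G}\leq\eul^r\mu$. So for all $J$ and $Z$, Lemma~\ref{Lemma_fool} and \eqref{eqParameters} give
$$\pi'_{\G}(\cT_{J,Z}=1)\leq\eul^r\bc{\rho'(\cT_{J,Z}=1)+3(\log n)^{-2r}}.$$
Averaging over $J,Z$ and applying Lemmas~\ref{Lemma_planted} and~\ref{Lemma_null}, we obtain
\begin{equation*}
u\leq4\bc{4\eul^3/\log n}^r\leq\eul^{-r}\leq\exp(-k/\lambda).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor_oracle}]
Replace the additional gates by constants in each of the at most $2^{k/\lambda}$ possible ways. On every input, one of the resulting circuits has the same output as $\cC$. By Theorem~\ref{Thm_circuit} the probability of a shortlist is at most $(2/\eul)^{k/\lambda}=o(1)$.
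\end{proof}

\section{The streaming lower bound}\label{Sec_stream}

To prove Theorem~\ref{Thm_stream} we show that, at any time, the algorithm can be regarded as knowing the columns of a small set of individuals and very little about the rest. The number of infected individuals in this set grows in small steps. Lemma~\ref{Lemma_likelihood} will show that it cannot get past $k/\log n$.

Condition on the random bits of the algorithm, on $\hat\SIGMA=y$, on the set $V^+$ and on all the columns outside $V^+$. By Lemma~\ref{Lemma_typical} we may assume \eqref{eqTypical} and $|V^+|\sim N$. Let $\Omega=y^\Delta$ and $g=(g_x)_{x\in V^+}$. The pair $(\SIGMA,g)$ is now uniform among all pairs such that $\SIGMA\subseteq V^+$, $|\SIGMA|=k$, $g\in\Omega^{V^+}$ and $\partial\SIGMA=y$.

For $h_1,\ldots,h_j\in\Omega$, let $\psi_j(h_1,\ldots,h_j)$ be the probability that these columns, together with $k-j$ independent uniform elements of $\Omega$, cover $y$. Let $\nu$ be the uniform distribution on $\Omega^{V^+}$. Then $\SIGMA$ is a uniform $k$-subset of $V^+$, and for every $X\subseteq\Omega^{V^+}$,
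\begin{align}\label{eqPlanted}
\pr[g\in X\mid\SIGMA=S]=\nu(X\cap\{\partial S=y\})/\psi_0.
\end{align}
By definition, $\rho(y)F_j^y=(|y|/m)^{(k-j)\Delta}\psi_j$ on $\Omega^j$. Hence Lemma~\ref{Lemma_likelihood} and \eqref{eqTypical} yield, for $j\leq k/2$,
\begin{align}\label{eqPsi}
\psi_0&\geq2^{-m}/n,&\frac{\psi_j}{\psi_0}=\frac{F_j^y}{F_0^y}\bc{\frac{|y|}m}^{j\Delta}&\leq n^2\exp(2j^2\Delta/k+j).
\end{align}

Put $B=\lceil4\log n\rceil$. Cut $V$ into $B$ intervals whose intersections $V_1,\ldots,V_B$ with $V^+$ differ in size by at most one. The run of the algorithm consists of $PB$ {\em rounds}, each of which reads one interval. The memory state after a round is a function of the previous state and of $g_{V_b}$, where $V_b$ is the current block.

A {\em cell} is a non-empty product set $X=X_1\times\cdots\times X_B$ with $X_b\subseteq\Omega^{V_b}$, together with a set $Q=Q(X)\subseteq V^+$, such that $g_Q$ is constant on $X$ and
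\begin{align}\label{eqDense}
\nu(g_I=h\mid X)\leq\eul^{|I|/\Delta}|\Omega|^{-|I|}\qquad\mbox{for all }I\subseteq V^+\setminus Q\mbox{ and }h\in\Omega^I.
\end{align}
As $X$ is a product, it suffices to check \eqref{eqDense} for sets $I$ that lie within one block.

\begin{proposition}\label{Prop_cells}
There are families $\cX_0,\ldots,\cX_{PB}$, each consisting of pairwise disjoint cells, with the following properties.
\begin{enumerate}[(1)]
\item The only cell of $\cX_0$ is $\Omega^{V^+}$, with $Q=\emptyset$. For $i\geq1$ every $X\in\cX_i$ lies in a cell $X'\in\cX_{i-1}$, and $Q(X)$ is obtained from $Q(X')$ by adding individuals from a single block.
\item The memory state after round $i$ is constant on each cell of $\cX_i$.
\item All cells satisfy $|Q(X)|\leq\Delta PB(M+m)=o(N/\log n)$.
\item W.h.p.\ $g$ lies in a cell of $\cX_{PB}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $H=M+m$. Suppose that $X\in\cX_{i-1}$ and that round $i$ reads $V_b$. Partition $X_b$ into at most $2^M$ classes according to the next memory state. We remove pieces from each class as long as its remaining part $Y$ satisfies $|Y|\geq\eul^{-H}|X_b|$, and we discard what is left at the end.

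To find the next piece, choose an inclusion-maximal $I\subseteq V_b\setminus Q(X)$ for which some $h\in\Omega^I$ satisfies
\begin{align}\label{eqPiece}
|Y'|\geq\eul^{|I|/\Delta}|\Omega|^{-|I|}|Y|,\qquad\mbox{where }Y'=\{g_{V_b}\in Y:g_I=h\}.
\end{align}
Such a set exists because $I=\emptyset$ qualifies. Remove $Y'$ from $Y$. Add to $\cX_i$ the product obtained from $X$ by replacing $X_b$ with $Y'$, with the set $Q(X)\cup I$. This is a cell: if some $I'\subseteq V_b\setminus(Q(X)\cup I)$ violated \eqref{eqDense}, then $I\cup I'$ would contradict the maximality of $I$. The construction ensures (1) and (2).

For (3), consider
$$\Phi(X)=\log\bc{|\Omega|^{|V^+\setminus Q(X)|}/|X|}\geq0.$$
Initially $\Phi=0$. By \eqref{eqPiece} and $|Y|\geq\eul^{-H}|X_b|$, a round that adds $I$ to $Q$ increases $\Phi$ by at most $H-|I|/\Delta$. Hence $|Q(X)|\leq\Delta iH$ for all $X\in\cX_i$.

Finally, each round discards a set of $\nu$-measure at most $2^M\eul^{-H}\leq\eul^{-m}$. By \eqref{eqPlanted} and \eqref{eqPsi}, the probability that $g$ is ever discarded is at most $PBn(2/\eul)^m$. This is $o(1)$ because $P\leq n$.
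\end{proof}

The next proposition says that the cell of $g$ is very unlikely to single out an intermediate number of infected individuals. For the rest of the section let $r=\lfloor k/\log n\rfloor$.

\begin{proposition}\label{Prop_barrier}
Let $\cX$ be a family of disjoint cells. For each $X\in\cX$ let $Q(X)\subseteq Q^*(X)\subseteq V^+$, where $\max_X|Q^*(X)|=o(N/\log n)$. Then
$$\pr\brk{\exists X\in\cX:\ g\in X\mbox{ and }r\leq|Q^*(X)\cap\SIGMA|\leq2r}\leq\eul^{-r}.$$
\end{proposition}
\begin{proof}
Fix $X\in\cX$ and a $k$-set $S\subseteq V^+$ with $|Q^*(X)\cap S|\leq2r$. Under $\nu(\,\cdot\mid X)$ the $j\leq2r$ columns of $S\cap Q(X)$ are constant. By \eqref{eqDense}, the joint law of the other columns of $S$ is at most $\eul^{k/\Delta}$ times the uniform law. So \eqref{eqPlanted} and \eqref{eqPsi} give
$$\pr[g\in X\mid\SIGMA=S]\leq\nu(X)\,n^2\exp\bc{k/\Delta+8r^2\Delta/k+2r}=\nu(X)\,\eul^{O(r)}.$$
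On the other hand, since $\SIGMA$ is uniform and $Q^*(X)$ is a fixed set,
$$\pr[|Q^*(X)\cap\SIGMA|\geq r]\leq\binom kr\bc{\frac{|Q^*(X)|}{|V^+|}}^r\leq\bc{\frac{\eul k|Q^*(X)|}{r|V^+|}}^r=\eul^{-\omega(r)}.$$
Multiply the two bounds and sum over $X$, using $\sum_X\nu(X)\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_stream}]
Take the families from Proposition~\ref{Prop_cells}, and set $Q^*_i(X)=Q(X)$ for $X\in\cX_i$ and $i\leq PB$. On each $X\in\cX_{PB}$ the output of the algorithm is a constant set $\tau(X)$. We append $B$ further rounds that add this output one block at a time. That is, for $1\leq b\leq B$ let $\cX_{PB+b}=\cX_{PB}$ and
$$Q^*_{PB+b}(X)=Q(X)\cup\bc{\tau(X)\cap(V_1\cup\cdots\cup V_b)}.$$
We may assume that $|\tau(X)|\leq N/\log^2n$, as a larger output is not a shortlist and can be replaced by $\emptyset$. Then all the sets $Q_i^*(X)$ have size $o(N/\log n)$.

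W.h.p.\ $g$ lies in a cell $X^{(i)}\in\cX_i$ for every $i$. Each block contains $(1+o(1))r/4$ infected individuals in expectation. So by the Chernoff bound for the hypergeometric distribution, \whp\ no block contains more than $r$. On these events the sequence $|Q_i^*(X^{(i)})\cap\SIGMA|$ starts at zero and grows by at most $r$ per round. If the output is a shortlist, then the last term is at least $r$, and therefore some term lies in $[r,2r]$. By Proposition~\ref{Prop_barrier} this has probability at most $(P+1)B\eul^{-r}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_main}]
Under the assumptions of (i), {\tt DD} succeeds \whp~\cite{JAS}. It reports $x$ iff there is a test $a\in\partial x$ such that all tests of $x$ are positive and every other member of $a$ has a negative test. This is a circuit of depth three and polynomial size. To run {\tt DD} in one pass, store for each test the first member of $V^+$ that occurs in it, and a flag that records whether there is a second one.

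If $\theta\geq1/2$, then $\malg=\minf$. In this case even the optimal decoder succeeds with probability $o(1)$ by~\cite[Theorem~1.1(ii)]{CGHL}, and (ii) follows by Markov's inequality. If $\theta<1/2$, then \eqref{eqImplies} gives \eqref{eqHard}, and $\SIGMA$ is a shortlist. For a small enough $\delta$, (a) follows from Theorem~\ref{Thm_circuit} and (b) follows from Theorem~\ref{Thm_stream}.
\end{proof}

\appendix

\section{Preliminaries}\label{App_prelim}

\subsection{Proof of Lemma~\ref{Lemma_typical}}
The number $|\hat\SIGMA|$ is a function of $k\Delta=O(m)$ independent choices, each of which changes it by at most one. Its mean is $m(1-(1-1/m)^{k\Delta})=qm+O(1)$. By Azuma's inequality, $|\hat\SIGMA|=qm+O(\sqrt m\log n)$ \whp, which implies the first part of \eqref{eqTypical}. Given $\SIGMA$ and its columns, $|V^+\setminus\SIGMA|$ has distribution $\Bin(n-k,(|\hat\SIGMA|/m)^\Delta)$. W.h.p.\ the mean of this distribution is $(1+o(1))N$. Since $k=o(N)$, Chebyshev's inequality gives $|V^+|\sim N$ \whp\ Finally, the outcomes that violate the second part of \eqref{eqTypical} have total probability at most $\sum_y(\rho(y)+2^{-m})/n=2/n$.

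\subsection{Proof of Lemma~\ref{Lemma_hyper}}
As $q$ is bounded away from $0$ and $1$, the hypercontractive inequality for product spaces~\cite[Chapter~10]{ODonnell} provides a constant $K_0>1$ such that $\|f\|_4\leq K_0^D\|f\|_2$. By H\"older's inequality, $\|f\|_2\leq\|f\|_1^{1/3}\|f\|_4^{2/3}$, and so $\|f\|_2\leq K_0^{2D}\|f\|_1$. A second application of H\"older's inequality gives
$$\|f\|_{p/(p-1)}\leq\|f\|_1^{1-2/p}\|f\|_2^{2/p}\leq K_0^{4D/p}\|f\|_1.$$
Thus we may take $K=K_0^4$.

\subsection{Proof of Lemma~\ref{Lemma_fool}}
We use the following result~\cite[Corollary~14 of the arXiv version]{HS}. For every $\alpha>0$, any distribution on bits that is $(\log s')^{O(t')}\log(1/\alpha)$-wise independent with bias $1/2$ gives each circuit of size $s'$ and depth $t'$ the same acceptance probability as the uniform distribution, up to an additive error $\alpha$. The implied constant is absolute.

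Draw $y$ from $\mu$. Given $y$, draw independent variables $\zeta_1,\ldots,\zeta_m$, where $\zeta_a$ is uniform on $[0,q)$ if $y_a=1$ and uniform on $[q,1)$ otherwise. Any $D$ of the $\zeta_a$ are independent and uniform on $[0,1)$. Hence the first $2m$ binary digits of all the $\zeta_a$ form a $D$-wise independent family with bias $1/2$.

Let $\tilde y_a$ indicate that the truncation of $\zeta_a$ to these digits is less than $q$. Then $\tilde y_a$ is a disjunction of at most $2m+1$ conjunctions of digits and their negations, and $\pr[\tilde y\neq y]\leq m4^{-m}\leq\eul^{-m}$. So $\cT(\tilde y)$ is computed from the digits by a circuit of size $s^{O(1)}$ and depth at most $t+3$. If we start from $\rho$ instead of $\mu$, then the digits are uniform and fully independent. For a large enough absolute constant $C_1$, the quoted result therefore yields
$$|\mu(\cT=1)-\rho(\cT=1)|\leq\exp\bc{-D/(\log s)^{C_1t}}+2\eul^{-m}.$$
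The lemma follows because $D\leq m$.

\section{A design with a decoder of depth two}

We prove Proposition~\ref{Prop_blocks} by applying the classical random coding argument for a bounded number of infected individuals (see~\cite{AJS}) to many blocks. Choose a small constant $\eta>0$ and then a large integer $\ell$. Split $V$ into at most $k/\ell+1$ blocks of size at most $n'=\lceil\ell n/k\rceil$, and put $\ell'=\lceil(1+\eta)\ell\rceil$ and $\beta=2^{-1/\ell'}$. Give each block its own $m'=\lceil(1+\eta)\ell'\log_2n'\rceil$ tests. Each member of the block joins each of these tests independently with probability $1-\beta$. The total number of tests is at most $(1+\eps)k\log_2(n/k)$.

Within each block the decoder outputs a smallest set that is consistent with the results, provided that its size is at most $\ell'$. Otherwise it outputs $\emptyset$. Each output bit depends on $m'=O(\log n)$ results, so it has a disjunctive normal form of polynomial size.

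Suppose that the set $S$ of infected members of a block has size at most $\ell'$. Let $S'\neq S$ be a subset of the block with $|S'|\leq|S|$, and put $i=|S'\setminus S|$ and $i'=|S\setminus S'|\geq\max\{i,1\}$. A given test distinguishes $S$ from $S'$ with probability
$$\beta^{|S|}(1-\beta^i)+\beta^{|S'|}(1-\beta^{i'})\geq1-(\beta^i+\beta^{i'})/2.$$
If $i\geq1$, then $S'$ is consistent with all results with probability at most $\beta^{im'}\leq(n')^{-(1+\eta)i}$. If $i=0$, then this probability is at most $((1+\beta)/2)^{m'}=o(1)$. There are at most $2^{\ell'}(n')^i$ sets $S'$ for each $i$. Hence the block is decoded correctly \whp, and blocks of this kind contribute $o(k)$ errors in expectation.

The number $Y$ of infected members of a block has mean and variance at most $\ell+o(1)$. A block with $Y>\ell'$ contributes at most $2Y$ errors. By the Cauchy--Schwarz and Chebyshev inequalities, $\Erw[Y\ind{Y>\ell'}]=O(\sqrt\ell/\eta)$. So the expected total number of errors is $O(k/(\eta\sqrt\ell))+o(k)\leq\eps k$, and some fixed choice of the tests attains this bound.

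\end{document}
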